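# Computational Limits of RIS-Enabled Federated Learning: Tight Worst-Case Bounds for Static Communication-Learning Co-Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A reconfigurable intelligent surface (RIS) can strengthen the weak channels that limit over-the-air federated learning (FL). Liu, Yuan, and Zhang proposed to choose the active devices, the receiver beamformer, and the RIS coefficients once, before training, by minimizing a single learning metric. We determine, up to absolute constant factors, how well this problem can be solved in polynomial time over worst-case channels. Suppose that the optimum is at most a small number $\delta$. We give a randomized algorithm that attains $O(\sqrt\delta)$ with continuous phase shifts, $O(\sqrt\delta+4^{-b})$ with $b$-bit phase shifts, and $O((\delta\ln\frac1\delta)^{2/3})$ when amplitudes are also tunable. The constants do not depend on the numbers of devices, antennas, or reflecting elements. We prove that each of the three bounds is NP-hard to improve beyond a constant factor. If the elements are instead tied together in prescribed groups, it is NP-hard to distinguish an optimum of at most $\delta$ from the case where no design beats selecting no device. For equal dataset sizes, the lower bounds carry over to the worst-case training loss of the protocol.

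## I. Introduction

In over-the-air FL, edge devices transmit their gradients simultaneously and the parameter server (PS) receives their weighted sum [2], [3]. Aligning the signals forces every device to match the weakest one. The PS can drop weak devices, at the price of ignoring their data, or it can use a RIS to improve their channels [4].

Liu, Yuan, and Zhang [1] combined these choices in one optimization problem. Their metric $d$ adds a penalty that is quadratic in the fraction of discarded data to a noise term set by the weakest active device. They minimized $d$ by Gibbs sampling and successive convex approximation, without a guarantee relative to the optimum. The authors in [5] adopted the same metric without a RIS and developed faster greedy and alternating methods. These works leave open how much better any efficient method could do.

Approximation theory is available for some related problems. Multicast beamforming is NP-hard [6], and semidefinite relaxation approximates it within $O(M)$ for $M$ users [7]. With $J$ power constraints, Gaussian rounding gives $O(M\log J)$; see [8]. Relaxations with user admission are analyzed in [9], and [10] trades discarded points against margin in a real-valued analogue. For unit-modulus variables, a constant ratio is known for maximizing one positive semidefinite form [11]. Ref. [12] gives certificates for discrete RIS phases under a fixed precoder.

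These results do not cover the problem in [1], where the beamformer multiplies the RIS coefficients and many devices must be served by the same phases. To our knowledge, neither an approximation guarantee nor a tight inapproximability result was known for it. Our contributions are as follows.

- We prove lower bounds for all polynomial-time designs. Given that the optimum is at most a small $\delta$, it is NP-hard to get below a constant times $\sqrt\delta$ for continuous phases, $\sqrt\delta+4^{-b}$ for $b$-bit phases, and $(\delta\ln\frac1\delta)^{2/3}$ for tunable amplitudes.
- We match all three bounds for arbitrary channels and dataset sizes. The algorithm solves one convex relaxation of all the variables. Its main ingredient is a joint rounding of the beamformer and the RIS whose loss is independent of the system dimensions.
- We show that individual control of the elements is essential. With prescribed groups of elements sharing a coefficient, no nontrivial guarantee in terms of $\delta$ alone is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

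Section II gives the model. Section III states and discusses the results. Section IV develops the algorithm, and Section V concludes. The longer proofs are in the appendices.

*Notation:* Bars denote complex conjugates, $\mathrm i=\sqrt{-1}$, and $\|\cdot\|$ is the Euclidean norm. $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$ is the circular Gaussian law. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We set $2^{-\infty}=0$.

## II. System Model

### A. RIS-Assisted Communication System

There are $M$ single-antenna devices, an $N$-antenna PS, and a RIS with $L\ge1$ elements. The channels are known and constant. Let $\mathbf h_{DP,m}$ and $\mathbf h_{DR,m}$ be the channels from device $m$ to the PS and to the RIS, and let $\mathbf q_l\in\mathbb C^N$ be the channel from element $l$ to the PS. With a unit-norm beamformer $\mathbf f$ and coefficients $\boldsymbol\theta\in\Theta^L$, device $m$ has gain

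$$
g_m(\mathbf f,\boldsymbol\theta)=\mathbf f^H\mathbf h_{DP,m}+\sum_{l=1}^L[\mathbf h_{DR,m}]_l\,(\mathbf f^H\mathbf q_l)\,\theta_l. \tag{1}
$$

We consider three hardware models:

- $\Theta_\infty$, the unit circle, which is the main model of [1];
- $\Theta_b$, the $2^b$-th roots of unity for an integer $b\ge1$, which is also simulated in [1];
- $\Theta_{\rm A}$, the closed unit disc, which allows amplitude control.

Device $m$ holds $K_m$ of the $K$ training samples. Write $\kappa_m=K_m/K$ and $\kappa(\mathcal M)=\sum_{m\in\mathcal M}\kappa_m$. Given the power limit $P_0$ and noise variance $\sigma_n^2$, define the normalized gain

$$
Z_m(\mathbf f,\boldsymbol\theta)=\frac{\sqrt{P_0}}{\sigma_n\kappa_m}\,g_m(\mathbf f,\boldsymbol\theta)=\mathbf f^H\mathbf h_m+\sum_l r_{ml}(\mathbf f^H\mathbf q_l)\theta_l, \tag{2}
$$

where $\mathbf h_m$ and $\mathbf r_m$ are the rescaled versions of $\mathbf h_{DP,m}$ and $\mathbf h_{DR,m}$.

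### B. Over-the-Air Model Aggregation

The goal is to minimize $F=\sum_m\kappa_mF_m$, where $F_m$ is the average loss on device $m$. A *design* $(\mathcal M,\mathbf f,\boldsymbol\theta)$, with active set $\mathcal M$, is computed from the channels and dataset sizes. It stays fixed throughout training.

With the transceiver scaling of [1, Lemma 2], and with the PS keeping the real part of its estimate, the model evolves as

$$
\mathbf w_{t+1}=\mathbf w_t-\lambda\Big(\sum_{m\in\mathcal M}\frac{\kappa_m}{\kappa(\mathcal M)}\nabla F_m(\mathbf w_t)+\mathbf n_t\Big). \tag{3}
$$

Given $\mathbf w_t$, the noise has mean zero and

$$
\mathbb E\|\mathbf n_t\|^2=\frac1{2\kappa(\mathcal M)^2}\max_{m\in\mathcal M}\frac{\|\Pi\nabla F_m(\mathbf w_t)\|^2}{|Z_m|^2}, \tag{4}
$$

where $\Pi$ is the orthogonal projection that subtracts the mean entry of a vector.

### C. Problem Formulation

The problem posed in [1] is to minimize

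$$
d(\mathcal M,\mathbf f,\boldsymbol\theta)=4\big(1-\kappa(\mathcal M)\big)^2+\frac1{\kappa(\mathcal M)^2\min_{m\in\mathcal M}|Z_m(\mathbf f,\boldsymbol\theta)|^2}. \tag{5}
$$

We also allow the empty selection, which leaves the model unchanged and is assigned $d=4$. This only caps the objective. Let $d^\star$ be the minimum of (5) for the hardware model in use.

## III. Performance Limits of the Co-Design Problem

### A. Assumptions and Preliminaries

Under the assumptions of [1], $F$ is smooth and $\mu$-strongly convex, and squared sample-gradient norms are at most $\alpha_1+\alpha_2\|\nabla F\|^2$. Let $\lambda$ be the reciprocal of the smoothness constant. For $d<1/(2\alpha_2)$, summing the geometric series in [1, Theorem 1] gives

$$
\limsup_{t\to\infty}\mathbb E[F(\mathbf w_t)-F(\mathbf w^\star)]\le\frac{\alpha_1d}{\mu(1-2\alpha_2d)}. \tag{6}
$$

(Corollary 1 of the arXiv version of [1] prints a different denominator. We use (6).)

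We first check that $d$ also bounds the loss from below. Consider the tasks on $\mathbb R^2$ with sample loss $\frac12\|\mathbf w-\mathbf x\|^2$ and samples $\mathbf x\in\{\pm\mathbf e\}$, where $\mathbf e=(1,-1)^T/\sqrt2$. For a given design, let $\mathcal E$ be the supremum of the left side of (6) over these tasks, with $\lambda=1$.

**Proposition 1.** *Suppose that $M\ge2$ and all $K_m$ are equal. Every design with finite $d$ has $\mathcal E\ge\min\{d,4\}/8$. If $d\le1/8$, then also $\mathcal E\le16d$.*

*Proof.* See Appendix A. ∎

We use three published results.

**Fact 1** (Guruswami and Khanna [13]). *For some $\gamma_0\in(0,1)$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 4-coloring leaves at least a fraction $\gamma_0$ of the edges monochromatic.*

**Fact 2** (Label Cover [14]–[16]). *For every $\gamma>0$, there are integers $R,\Delta$ for which the following is NP-hard. The input is a biregular bipartite graph $(\mathcal U,\mathcal V,E)$ with degrees at most $\Delta$ and maps $\pi_e:[R]\to[R]$. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $v$ to that of $u$. One must distinguish instances where some labeling satisfies all edges from those where every labeling satisfies at most a fraction $\gamma$.*

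**Fact 3** (Nonuniform Berry–Esseen bound of Bikelis; see [17]). *Let $Y=\sum_lY_l$ be a finite sum of independent centered real variables, with $\operatorname{Var}Y=s^2>0$. Then, for every real $x$,*

$$
\big|\Pr\{Y\le x\}-\Pr\{\mathcal N(0,s^2)\le x\}\big|\le\frac{C\sum_l\mathbb E|Y_l|^3}{(s+|x|)^3}.
$$

Our hardness results concern rational inputs. As is customary for semidefinite rounding, the algorithm is described with exact arithmetic and exact sampling.

### B. Main Results

Define $\psi$ for each hardware model as follows.

| Hardware model | $\psi(\delta)$ |
|---|---|
| Continuous phases, $\Theta_\infty$ | $\sqrt\delta$ |
| $b$-bit phases, $\Theta_b$ | $\sqrt\delta+4^{-b}$ |
| Amplitude control, $\Theta_{\rm A}$ | $(\delta\ln\frac1\delta)^{2/3}$ |

**Theorem 1** (Lower bound). *There are absolute constants $c,\delta_0>0$ such that, for each hardware model and each fixed rational $\delta\in(0,\delta_0]$, it is NP-hard to distinguish*

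$$
d^\star\le\delta\qquad\text{from}\qquad d^\star\ge c\,\psi(\delta).
$$

*This holds with equal dataset sizes and no direct links. For $\Theta_\infty$ and $\Theta_b$, it holds with $N=1$.*

*Proof.* See Appendix B. ∎

**Theorem 2** (Matching upper bound). *There is an absolute constant $C$ with the following property. For each hardware model, every instance, and every $\delta\in(0,1/4]$ with $d^\star\le\delta$, Algorithm 1 runs in polynomial time and, with probability at least $1/2$, returns a design with*

$$
d\le C\,\psi(\delta).
$$

*The algorithm does not need to know $\delta$.*

*Proof.* See Section IV-D. ∎

The same arguments determine the exponent of the best approximation ratio.

**Corollary 1.** *With continuous phases, Algorithm 1 returns $d\le CM^2d^\star$ with probability at least $1/2$. For every fixed $\epsilon>0$, approximating $d^\star$ within $M^{2-\epsilon}$ is NP-hard.*

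*Proof.* See Section IV-D and Appendix B. ∎

Elements are sometimes grouped to reduce overhead [18]. In a *grouped* instance, the input includes a partition of the elements, and all elements of a part must use the same coefficient.

**Theorem 3** (Grouped elements). *For each hardware model and each fixed rational $\delta\in(0,1)$, it is NP-hard to distinguish grouped instances with $d^\star\le\delta$ from those with $d^\star=4$. This holds with equal dataset sizes and with group sizes bounded in terms of $\delta$ only. The number of antennas is part of the input.*

*Proof.* See Appendix C. ∎

### C. Further Discussions

The exponents come from the quadratic selection penalty in (5). Discarding an extra fraction $\eta$ of the data costs order $\eta^2$. In return, our rounding limits the noise term to order $\delta/\eta^2$ with continuous phases, and to order $\delta\ln(1/\eta)/\eta$ with amplitude control. Balancing the two costs gives $\psi$. The logarithm arises because a gain can be the product of a beamforming factor and a reflection factor, either of which may be small. Theorem 1 shows that even this logarithm is necessary.

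With $b$-bit phases, an efficient algorithm may have to abandon a fraction of order $2^{-b}$ of the data, however small $\delta$ is. The $b$-bit guarantee has the same order as the continuous one exactly when $b\ge\frac14\log_2\frac1\delta-O(1)$.

All our hard instances have equal dataset sizes. By Proposition 1, the lower bounds therefore also hold for the actual worst-case loss $\mathcal E$, with different constants. A sharper convergence analysis of (3) cannot remove them.

*Remark 1.* The results concern static designs and worst-case channels. They do not conflict with the good performance reported in [1] for random fading. The constant in Theorem 2 is very large and has not been optimized, so the theorem identifies the correct order and says nothing useful for a few phase bits. We make no claim about numerical performance.

## IV. Order-Optimal Communication-Learning Co-Design

### A. A Joint Convex Relaxation

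The gain (2) depends on $\boldsymbol\theta$ only through $u_l=(\mathbf f^H\mathbf q_l)\theta_l$, and $|u_l|\le|\mathbf f^H\mathbf q_l|$. We therefore lift $\mathbf f$ and $\mathbf u$ separately. Put

$$
S_m(\boldsymbol\Phi,\mathbf U)=\mathbf h_m^H\boldsymbol\Phi\mathbf h_m+\mathbf r_m^T\mathbf U\bar{\mathbf r}_m,
$$

and consider

$$
\begin{aligned}
\min_{\boldsymbol\Phi\succeq0,\ \mathbf U\succeq0,\ \mathbf x\in[0,1]^M}\quad&4\Big(\sum_m\kappa_m(1-x_m)\Big)^2+\operatorname{tr}\boldsymbol\Phi\\
\text{s.t.}\quad&U_{ll}\le\mathbf q_l^H\boldsymbol\Phi\mathbf q_l\ \ \forall l,\qquad x_m\le2S_m(\boldsymbol\Phi,\mathbf U)\ \ \forall m.
\end{aligned} \tag{7}
$$

**Lemma 1.** *The optimum of (7) is at most $d^\star$. Given a feasible point of value $V$ with $\boldsymbol\Phi\ne\mathbf0$, divide $\boldsymbol\Phi$ and $\mathbf U$ by $\operatorname{tr}\boldsymbol\Phi$. Then $\mathcal A=\{m:x_m\ge1/2\}$ satisfies*

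$$
1-\kappa(\mathcal A)\le\sqrt V,\qquad S_m\ge\frac1{4V}\quad(m\in\mathcal A). \tag{8}
$$

*Proof.* The empty selection corresponds to the zero point. For any other design with finite $d$, let $\tau=1/\min_{m\in\mathcal M}|Z_m|^2$. Take $\boldsymbol\Phi=\tau\mathbf f\mathbf f^H$ and $\mathbf U=\tau\mathbf u\mathbf u^H$, and let $\mathbf x$ indicate $\mathcal M$. Since $2S_m\ge\tau|Z_m|^2$, this point is feasible, and its value is at most $d$.

For (8), note that $1-\kappa(\mathcal A)\le2\sum_m\kappa_m(1-x_m)\le\sqrt V$. Before normalization, $S_m\ge1/4$ on $\mathcal A$ and $\operatorname{tr}\boldsymbol\Phi\le V$. ∎

From now on, $\operatorname{tr}\boldsymbol\Phi=1$.

### B. Rounding the Beamformer and the RIS Together

Ideally, we would draw $\mathbf f$ and $\mathbf u$ as Gaussian vectors and set $\theta_l=u_l/(\mathbf f^H\mathbf q_l)$. These ratios are unbounded. Damping them leaves a residual, which may cancel the signal of some device. However, a residual large enough to do so has a covariance that, once rescaled, serves this device better than the original one. We exploit this by repeating the construction on the residual.

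Recursing on a Gaussian truncation error is an idea from classical proofs of Grothendieck's inequality; see [19]. The conclusion we need is in the spirit of Maurey's factorization theorems [20]. Here the construction must also accommodate a random beamformer and control the lower tail of each gain.

Let $s_l=(\mathbf q_l^H\boldsymbol\Phi\mathbf q_l)^{1/2}$. An element with $s_l=0$ contributes neither to $S_m$ nor to the gains of the beamformers drawn below. We omit such elements and set their $y_l$ to zero.

Let $\mathbf X_0$ have unit diagonal and off-diagonal entries $U_{ll'}/(2s_ls_{l'})$. Since $U_{ll}\le s_l^2$,

$$
\mathbf X_0\succeq\tfrac12\big[U_{ll'}/(s_ls_{l'})\big]_{l,l'}+\tfrac12\mathbf I. \tag{9}
$$

Fix $\varepsilon=2^{-11}$. A *trial at level $k$* draws independent vectors $\mathbf v\sim\mathcal{CN}(\mathbf0,\boldsymbol\Phi)$ and $\mathbf z\sim\mathcal{CN}(\mathbf0,\mathbf X_k)$. It sets

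$$
\xi_l=\frac{\mathbf v^H\mathbf q_l}{s_l},\qquad R_l=z_l\Big[1-e^{-\varepsilon^2|z_l|^2}\big(1-e^{-|\xi_l|^2/\varepsilon^2}\big)\Big],
$$

and outputs

$$
\tilde{\mathbf f}=\frac{\mathbf v}{\max\{16,\|\mathbf v\|\}},\qquad\tilde y_l=\frac{\varepsilon^2(z_l-R_l)}{\xi_l}. \tag{10}
$$

The next covariance is

$$
\mathbf X_{k+1}=\mathbb E[\mathbf R\mathbf R^H]\big/\mathbb E|R_1|^2. \tag{11}
$$

Each pair $(z_l,\xi_l)$ consists of independent standard complex Gaussians, so $\mathbf X_{k+1}$ again has unit diagonal.

Let $k_0=\lfloor\log_{16}(2L)\rfloor$, and run $J$ independent trials at each level $0,\dots,k_0$. Index them by $i=(k,j)$ with $1\le j\le J$, and put $c_i=2^{-k-j-1}$. Draw all $\alpha_i,\beta_i$ independently and uniformly from the unit disc, and set

$$
\mathbf f'=\sum_ic_i\bar\alpha_i\tilde{\mathbf f}_i,\qquad\mathbf f=\frac{\mathbf f'}{\|\mathbf f'\|},\qquad\mathbf y=\sum_ic_i\beta_i\tilde{\mathbf y}_i. \tag{12}
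$$

**Lemma 2.** *Almost surely, $|y_l|\le1/2$ for all $l$. For every $m$ with $S_m>0$ and every $t\in[2^{-J},1/2]$,*

$$
\Pr\big\{|Z_m(\mathbf f,\mathbf y)|\le t\sqrt{S_m}\big\}\le Ct^2\ln(1/t).
$$

*Proof.* See Appendix D. ∎

### C. Rounding to Phase Shifts

With amplitude control, take $\boldsymbol\theta=\mathbf y$. For $2\le b\le\infty$, draw the $\theta_l$ independently with density

$$
1+2\operatorname{Re}(y_l\bar\omega),\qquad\omega\in\Theta_b, \tag{13}
$$

relative to the uniform law on $\Theta_b$. This is a standard mean-preserving randomization: the density lies in $[0,2]$ and has mean $y_l$. For $b=1$, choose $\boldsymbol\theta$ arbitrarily.

**Lemma 3.** *There is an absolute constant $C_1\ge2$ such that, for $1\le b\le\infty$, $S_m>0$, and $t\in[2^{-J},1/2]$,*

$$
\Pr\big\{|Z_m(\mathbf f,\boldsymbol\theta)|\le t\sqrt{S_m}\big\}\le C_1(t+2^{-b}).
$$

*Proof.* See Appendix E. ∎

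### D. Optimizing Device Selection

Adding a device that is at least as strong as the weakest active one cannot increase (5). Sorting therefore gives the optimal selection for fixed $(\mathbf f,\boldsymbol\theta)$; see also [5].

**Algorithm 1: Relaxation and joint rounding**

1. Find a feasible point of (7) whose value $V$ is at most twice the optimum.
2. If $\boldsymbol\Phi=\mathbf0$, return the empty selection. Otherwise, normalize as in Lemma 1.
3. Set $J=\lceil\log_2(4/V+2C_1M)\rceil$ and draw $(\mathbf f,\mathbf y)$ by (12).
4. Obtain $\boldsymbol\theta$ as in Section IV-C.
5. Sort the devices by decreasing $|Z_m|$ and return the best of the $M+1$ initial segments.

*Proof of Theorem 2.* We have $V\le2d^\star\le2\delta$. In particular $\boldsymbol\Phi\ne\mathbf0$, since $\boldsymbol\Phi=\mathbf0$ forces $V=4$.

Let $p(t)$ be the bound in Lemma 2 or Lemma 3, according to the hardware. Put $\mathcal M_t=\{m\in\mathcal A:|Z_m|>t\sqrt{S_m}\}$. Then $\mathbb E\,\kappa(\mathcal A\setminus\mathcal M_t)\le p(t)$. By (8) and Markov's inequality, with probability at least $1/2$,

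$$
1-\kappa(\mathcal M_t)\le\eta:=\sqrt V+2p(t).
$$

If $\eta\le1/2$, then $\mathcal M_t$ has value at most $4\eta^2+16V/t^2$. Otherwise, the empty selection has value $4\le16\eta^2$. In both cases the output satisfies

$$
d\le16\eta^2+16V/t^2\le C\big(p(t)^2+\delta/t^2\big). \tag{14}
$$

For phase shifts, take $t=\frac12\delta^{1/4}$. For amplitude control, take $t=\frac12(\delta/\ln^2\frac1\delta)^{1/6}$. Both choices lie in $[\sqrt\delta/2,1/2]$, so $t\ge V/4\ge2^{-J}$ and $\ln\frac1t\le\ln\frac1\delta$. Substitution in (14) gives $d\le C\psi(\delta)$. ∎

*Proof of the upper bound in Corollary 1.* If $\boldsymbol\Phi=\mathbf0$, then $d=V\le2d^\star$. Otherwise, take $t=1/(2C_1M)$. By Lemma 3 and the union bound, $\mathcal M_t=\mathcal A$ with probability at least $1/2$. The first inequality of (14) then holds with $\eta=\sqrt V$, which gives $d\le CM^2d^\star$. ∎

### E. Computational Complexity

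At a feasible point of (7), either the first term is at least $1$ or some $x_m\ge1/2$. In the latter case,

$$
\frac14\le S_m\le\operatorname{tr}\boldsymbol\Phi\,\Big[\|\mathbf h_m\|^2+\Big(\sum_l|r_{ml}|\,\|\mathbf q_l\|\Big)^2\Big].
$$

Thus $\log(1/V)$ is polynomially bounded in the input length. We may also impose $\operatorname{tr}\boldsymbol\Phi\le4$. Step 1 is therefore a bounded semidefinite program that needs only polynomially many bits of accuracy, and $J$ is polynomial.

The expectations in (11) have closed forms. Each entry expands into nine Gaussian integrals in the variables $(z_l,z_{l'},\xi_l,\xi_{l'})$. For $\mathbf a\sim\mathcal{CN}(\mathbf0,\boldsymbol\Sigma)$ and diagonal $\mathbf D\succeq0$, they are evaluated by

$$
\mathbb E\big[\mathbf a\mathbf a^He^{-\mathbf a^H\mathbf D\mathbf a}\big]=\frac{\boldsymbol\Sigma(\mathbf I+\mathbf D\boldsymbol\Sigma)^{-1}}{\det(\mathbf I+\mathbf D\boldsymbol\Sigma)}.
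$$

Keeping the best of $n$ independent roundings reduces the failure probability to $2^{-n}$.

## V. Conclusions

We determined the order of the best worst-case polynomial-time guarantee for the static co-design problem of [1] under three hardware models. In the original continuous-phase model, an optimum of $\delta$ can be turned into a design of value $O(\sqrt\delta)$, and a better order is NP-hard to achieve. Amplitude control improves the exponent, quantization adds a floor, and prescribed grouping rules out any nontrivial guarantee that depends on $\delta$ alone. Practical constants and the corresponding limits for specific propagation models remain to be found.

## Appendix A: Proof of Proposition 1

These tasks satisfy the assumptions behind (6) with $\mu=1$, $\alpha_1=8$, and $\alpha_2=2$. This gives the upper bound.

For the lower bound, let every sample of device $m$ equal $a_m\mathbf e$, with $a_m\in\{\pm1\}$. Let $a_{\mathcal M}$ and $a_{\rm all}$ be the averages of $a_m$ over $\mathcal M$ and over all devices. For nonempty $\mathcal M$, (3) reads $\mathbf w_{t+1}=a_{\mathcal M}\mathbf e-\mathbf n_t$. The expected excess loss at time $t+1$ is therefore

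$$
\tfrac12(a_{\mathcal M}-a_{\rm all})^2+\tfrac12\mathbb E\|\mathbf n_t\|^2.
$$

Suppose that $|\mathcal M|\ge2$, and let $m_0$ minimize $|Z_m|$ over $\mathcal M$. Set $a_m=1$ on $\mathcal M\setminus\{m_0\}$ and $a_m=-1$ elsewhere. Then $a_{\mathcal M}\ge0$, and

$$
a_{\mathcal M}-a_{\rm all}=(1-\kappa(\mathcal M))(a_{\mathcal M}+1)\ge1-\kappa(\mathcal M).
$$

For $t\ge1$, Jensen's inequality and $\Pi\mathbf e=\mathbf e$ give $\mathbb E\|\Pi\nabla F_{m_0}(\mathbf w_t)\|^2\ge(a_{\mathcal M}+1)^2\ge1$. By (4), $\mathbb E\|\mathbf n_t\|^2$ is at least half the second term of (5). Hence $\mathcal E\ge d/8$.

If $|\mathcal M|=1$, assign $+1$ to the active device and $-1$ to the others. Then $a_{\mathcal M}-a_{\rm all}\ge1$. If $\mathcal M$ is empty, put all samples at whichever of $\pm\mathbf e$ is farther from $\mathbf w_0$. Both cases give $\mathcal E\ge1/2$. ∎

## Appendix B: Proof of Theorem 1

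All instances in this appendix and the next have no direct links, $K_m=P_0=1$, and $\sigma_n^2=sM^2$ for a parameter $s$. Thus $|Z_m|^2=|g_m|^2/s$.

Suppose that, for every $(\mathbf f,\boldsymbol\theta)$, at least a fraction $\eta$ of the devices have $|g_m|^2\le y$. A design either drops all of them or keeps one, so

$$
d^\star\ge\min\{4\eta^2,\ s/y\}. \tag{15}
$$

We reduce from Fact 1. Let $E$ be the edge set, and assume that no vertex is isolated. Call the graph *bad* if it is of the second kind in Fact 1. Any assignment of complex numbers to the vertices defines a 4-coloring by half-open quadrants, with zero colored arbitrarily.

### 1) Phase shifts

Take $N=1$, one element per vertex, all $q_l=1$, and $s=\delta/9$. Orient the edges arbitrarily. Let $\Omega$ be a finite set of complex rationals. For each edge $(u,v)$ and each $\omega\in\Omega$, create a device with

$$
|g|=|\theta_u-\omega\theta_v|=|\theta_u/\theta_v-\omega|.
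$$

Suppose that $\Omega$ has the following two properties.

(i) There are three points of $\Theta$ such that the ratio of any two distinct ones is at distance at least $1/3$ from $\Omega$.

(ii) Every point of $\Theta$ with positive real part is within $\nu$ of $\Omega$.

If the graph is 3-colorable, use the three points as colors and select all devices. This gives $d^\star\le9s=\delta$.

If the graph is bad, at least $\gamma_0|E|$ edges have both endpoints in one quadrant. For each of them, $\theta_u/\theta_v$ belongs to $\Theta$ and has positive real part. By (ii) and (15),

$$
d^\star\ge\min\Big\{\frac{4\gamma_0^2}{|\Omega|^2},\ \frac{\delta}{9\nu^2}\Big\}. \tag{16}
$$

*The term $\sqrt\delta$, for $4\le b\le\infty$.* Let $Q=\lceil\delta^{-1/4}\rceil$ and

$$
\Omega=\Big\{\frac{Q+\mathrm ij}{Q-\mathrm ij}:j=-Q,\dots,Q\Big\}.
$$

The map $x\mapsto(1+\mathrm ix)/(1-\mathrm ix)$ is 2-Lipschitz and sends $[-1,1]$ onto the right half of the unit circle. Thus (ii) holds with $\nu=1/Q$. The points $1,e^{\pm5\pi\mathrm i/8}$ lie in $\Theta_b$, and their ratios have real part below $-0.38$, so (i) holds. Since $|\Omega|\le3Q\le6\delta^{-1/4}$, (16) gives

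$$
d^\star\ge\gamma_0^2\sqrt\delta/9. \tag{17}
$$

*The term $4^{-b}$, for $2\le b<\infty$.* Let $\nu=\sqrt\delta/30$. For each point of $\Theta_b$ with positive real part, put in $\Omega$ one complex rational within $\nu$ of it. For $b\ge4$, the same three points satisfy (i), because $0.38-1/30>1/3$. For $b=2,3$, use $1,\mathrm i,-1$. Their ratios have nonpositive real parts, whereas all points of $\Omega$ have real part above $0.6$. Now (16) gives $d^\star\ge4\gamma_0^24^{-b}$.

*The case $b=1$.* Use two elements per vertex. The linear expression $\frac{1+\mathrm i}2\theta_u'+\frac{1-\mathrm i}2\theta_u''$ ranges over $\Theta_2$ as $\theta_u',\theta_u''$ range over $\pm1$. Substituting it for $\theta_u$ in the instance for $b=2$ gives $d^\star\ge\gamma_0^2/4$ for bad graphs.

Take $\delta_0\le4^{-6}$, so that $4^{-b}\ge\sqrt\delta$ when $b\le3$. Choosing the construction for the larger of the two terms gives $d^\star\ge\gamma_0^2\psi(\delta)/18$ in every case.

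*Lower bound in Corollary 1.* Use the first construction with $Q=|E|^n$ and $\delta=Q^{-4}$, for a fixed integer $n>2/\epsilon$. It has polynomial size, with $M\le3Q^{1+1/n}$. By (17), the two cases differ by a factor of at least $\gamma_0^2Q^2/9$. This exceeds $M^{2-\epsilon}$ for all sufficiently large graphs.

### 2) Amplitude control

For an integer $Q$, let $\mathcal L$ be the family of linear forms

$$
\ell(\mathbf x)=x_u-\frac{j+\mathrm ik}{Q}\,x_v,\qquad0\le j\le Q,\quad|k|\le Q,
$$

where $j,k$ are integers and $(u,v)$ runs over both orientations of every edge. Counting multiplicities, $|\mathcal L|\le12|E|Q^2$. Put $c_2=\gamma_0/24$ and $C_2=3072/\gamma_0^2$.

*Claim.* Suppose that the graph is bad and $\sum_u\deg(u)|x_u|^2\le8|E|$. Then, for each $p\in[Q^{-2},c_2]$, at least a fraction $p$ of the forms satisfy $|\ell(\mathbf x)|^2\le C_2p$.

To prove this, note that at most $\gamma_0|E|/2$ edges have $|x_u|^2+|x_v|^2>16/\gamma_0$. Hence at least $\gamma_0|E|/2$ edges are monochromatic and have $|x_u|^2+|x_v|^2\le16/\gamma_0$. Orient each so that $|x_u|\le|x_v|$. Then $x_u=\omega_0x_v$ for some $\omega_0$ with $|\omega_0|\le1$ and $\operatorname{Re}\omega_0\ge0$.

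For an integer $1\le n\le Q$, at least $n^2$ grid points $(j+\mathrm ik)/Q$ lie within $\sqrt2n/Q$ of $\omega_0$. So at least a fraction $c_2n^2/Q^2$ of the forms have $|\ell(\mathbf x)|^2\le32n^2/(\gamma_0Q^2)$. The claim follows with $n=\lceil Q\sqrt{p/c_2}\,\rceil\le2Q\sqrt{p/c_2}$.

*The instance.* Use one antenna per vertex. Put $\tau_u=\lceil(2|E|/\deg u)^{1/2}\rceil$ and $x_u=\tau_u\bar f_u$. For each $\ell\in\mathcal L$, create a block $\boldsymbol\theta^\ell$ with one element per vertex. All elements of this block have the RIS-PS channel $\mathbf q$ defined by $\mathbf f^H\mathbf q=\ell(\mathbf x)$. The elements are individually controlled.

For each pair $(\ell,\ell')$, create a device that reaches only block $\ell$, with gain

$$
g_{\ell,\ell'}=\ell(\mathbf x)\,\ell'(\boldsymbol\theta^\ell).
$$

This has the form (1). Set $s=\delta/16$.

*3-colorable graphs.* Let $\boldsymbol\chi$ be a proper coloring by cube roots of unity. Every form has $|\ell(\boldsymbol\chi)|\ge1/2$, because $\operatorname{Re}(\chi_u/\chi_v)=-1/2$ on edges. Take every $\boldsymbol\theta^\ell=\boldsymbol\chi$ and $f_u=\bar\chi_u/\tau_u$. Then $\|\mathbf f\|\le1$, and normalizing $\mathbf f$ does not decrease any gain. Hence $d^\star\le16s=\delta$.

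*Bad graphs.* Since $\tau_u^2\le8|E|/\deg u$, the claim applies to $\mathbf x$ for every unit $\mathbf f$. It also applies to every $\boldsymbol\theta^\ell$. Let $y=Q^{-2}$, and suppose that $y<c_2^2$.

Sort the forms by increasing $|\ell(\mathbf x)|$ and assign them consecutive equal subintervals of $(0,1]$, each closed on the right. Take $p\in[y/c_2,c_2]$, and let $\ell$ be the form whose interval contains $p$. The claim gives $|\ell(\mathbf x)|^2\le C_2p$. It also shows that at least a fraction $y/p$ of the forms $\ell'$ have $|\ell'(\boldsymbol\theta^\ell)|^2\le C_2y/p$. The fraction of devices with $|g|^2\le C_2^2y$ is therefore at least

$$
\int_{y/c_2}^{c_2}\frac yp\,dp=y\ln\frac{c_2^2}y.
$$

By (15),

$$
d^\star\ge\min\Big\{4y^2\ln^2\frac{c_2^2}y,\ \frac\delta{16C_2^2y}\Big\}.
$$

Choose $Q=\lceil(\delta^{-1}\ln^2\frac1\delta)^{1/6}\rceil$. Then $y$ is within a factor of $4$ of $\delta^{1/3}(\ln\frac1\delta)^{-2/3}$. For small enough $\delta_0$, we also have $\ln(c_2^2/y)\ge\frac14\ln\frac1\delta$. Both terms in the minimum are then at least $c(\delta\ln\frac1\delta)^{2/3}$. ∎

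## Appendix C: Proof of Theorem 3

Apply Fact 2 with $\gamma=\delta^3/256$. We may assume that $R$ is a power of two, by duplicating labels on $\mathcal V$ and adding unused labels on $\mathcal U$. Let $\mathbf W$ be an $R\times R$ Hadamard matrix with entries $\pm1$. The soundness argument decodes labels from squared Fourier coefficients, as in [21].

*The instance.* Index the antennas by $(u,\alpha)\in\mathcal U\times[R]$ and the groups by $(v,x)\in\mathcal V\times[R]$. Group $(v,x)$ has coefficient $\theta_{v,x}$. For each neighbor $u$ of $v$ and each $\alpha$, it contains one element whose RIS-PS channel is the unit vector of antenna $(u,\alpha)$. A group thus has at most $\Delta R$ elements.

Write $\hat{\boldsymbol\theta}_v=\mathbf W\boldsymbol\theta_v/R$, so that $\|\hat{\boldsymbol\theta}_v\|\le1$. For each edge $e=(u,v)$ and each $z\in[R]$, create a device with gain

$$
g_{e,z}=\sum_{\beta=1}^RW_{z\beta}\,\bar f_{u,\pi_e(\beta)}\,\hat\theta_{v,\beta}.
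$$

This is a rational linear combination of the products $\bar f_{u,\alpha}\theta_{v,x}$, so it has the form (1). Set $s=\delta/|\mathcal U|$.

*Satisfiable instances.* Let $\boldsymbol\theta_v$ be the row of $\mathbf W$ indexed by the label of $v$. Its entries are allowed in every hardware model. Let $f_{u,\alpha}=|\mathcal U|^{-1/2}$ when $\alpha$ is the label of $u$, and zero otherwise. Every device has $|g|^2=1/|\mathcal U|$, so $d^\star\le\delta$.

*Instances of value at most $\gamma$.* Fix a design. Put $G_{e,z}=|\mathcal U|\,|g_{e,z}|^2$ and $n_u=|\mathcal U|\sum_\alpha|f_{u,\alpha}|^2$. By regularity, the average of $n_u$ over the edges is $1$.

Label the vertices independently. Give $u$ the label $\alpha$ with probability proportional to $|f_{u,\alpha}|^2$, or any label if $n_u=0$. Give $v$ the label $\beta$ with probability at least $|\hat\theta_{v,\beta}|^2$. Let $p_e$ be the probability that $e$ is satisfied. The average of $p_e$ is at most $\gamma$, and orthogonality gives

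$$
\frac1R\sum_zG_{e,z}=|\mathcal U|\sum_\beta|f_{u,\pi_e(\beta)}|^2|\hat\theta_{v,\beta}|^2\le n_up_e. \tag{18}
$$

Suppose that $d<4$. Write $\kappa=\kappa(\mathcal M)$, and let $G_{\min}$ be the least $G_{e,z}$ over active devices. The noise term is $\delta/(\kappa^2G_{\min})$, so $G_{\min}>\delta/4$.

At most a fraction $\delta/8$ of the edges have $n_u>8/\delta$. Applying (18) and Markov's inequality to the other edges yields

$$
\kappa\le\frac\delta8+\frac4\delta\cdot\frac8\delta\,\gamma=\frac\delta4.
$$

By (18), the average of all $G_{e,z}$ is at most $1$, so $\kappa G_{\min}\le1$. The noise term is then at least $\delta/\kappa\ge4$, a contradiction. Hence $d^\star=4$. ∎

## Appendix D: Proof of Lemma 2

*Step 1: Bounds for one trial.* With $x=|\xi_l|/\varepsilon$,

$$
|\tilde y_l|=\varepsilon|z_l|e^{-\varepsilon^2|z_l|^2}\cdot\frac{1-e^{-x^2}}x\le\frac1{\sqrt{2e}}<\frac12.
$$

Since $\sum_ic_i\le1$, we obtain $|y_l|\le1/2$ and $\|\mathbf f'\|\le1$. Also $\mathbf f'\ne\mathbf0$ almost surely. Normalization can only increase the gains, so it suffices to prove the probability bound for $\mathbf f'$.

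The residual satisfies $|R_l|\le\varepsilon^2|z_l|^3+|z_l|e^{-|\xi_l|^2/\varepsilon^2}$. We have $\mathbb E|z_l|^6=6$ and $\mathbb Ee^{-2|\xi_l|^2/\varepsilon^2}\le\varepsilon^2/2$. Therefore

$$
(\mathbb E|R_l|^2)^{1/2}\le\sqrt6\,\varepsilon^2+\varepsilon/\sqrt2\le\varepsilon. \tag{19}
$$

*Step 2: Each device has a good level.* Fix a device and drop its index. Denote its reflected gain by $B(\mathbf f,\mathbf y)=\sum_lr_l(\mathbf f^H\mathbf q_l)y_l$. Call a trial at level $k$ *successful* if

$$
\max\big\{|\tilde{\mathbf f}^H\mathbf h|,\ |B(\tilde{\mathbf f},\tilde{\mathbf y})|\big\}\ge T_k:=2^{-32}\,4^k\sqrt S.
$$

We show that, at some level $k\le k_0$, a trial fails with probability at most $1/64$.

Put $a_l=r_ls_l$ and $\sigma_k^2=\mathbf a^T\mathbf X_k\bar{\mathbf a}$. By (9),

$$
S\le\mathbf h^H\boldsymbol\Phi\mathbf h+2\sigma_0^2,\qquad\|\mathbf a\|^2\le2\sigma_0^2.
$$

We use two elementary bounds. First, $\Pr\{\|\mathbf v\|>16\}\le2^{-8}$. Second, a $\mathcal{CN}(0,\sigma^2)$ variable has modulus below $\sigma/16$ with probability at most $2^{-8}$.

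If $\mathbf h^H\boldsymbol\Phi\mathbf h\ge S/4$, these bounds give $|\tilde{\mathbf f}^H\mathbf h|\ge2^{-9}\sqrt S$ except with probability $2^{-7}$. Level $0$ is then good.

Otherwise, $\sigma_0\ge\sqrt S/2$. For every $k$,

$$
\sigma_k^2\le\operatorname{tr}(\mathbf X_k)\|\mathbf a\|^2\le2L\sigma_0^2.
$$

Hence there is a first $k$ with $\sigma_{k+1}\le4\sigma_k$. It satisfies $\sigma_k\ge4^k\sigma_0$, so $16^k\le2L$ and $k\le k_0$. At this level,

$$
B(\mathbf v,\tilde{\mathbf y})=\varepsilon^2(\mathbf a^T\mathbf z-\mathbf a^T\mathbf R).
$$

Here $\mathbf a^T\mathbf z\sim\mathcal{CN}(0,\sigma_k^2)$. By (11) and (19), $\mathbb E|\mathbf a^T\mathbf R|^2\le\varepsilon^2\sigma_{k+1}^2\le2^{-18}\sigma_k^2$. Except with probability $3\cdot2^{-8}$, we therefore have

$$
\|\mathbf v\|\le16,\qquad|\mathbf a^T\mathbf z|\ge\sigma_k/16,\qquad|\mathbf a^T\mathbf R|\le\sigma_k/32.
$$

On this event, $|B(\tilde{\mathbf f},\tilde{\mathbf y})|\ge2^{-31}\sigma_k\ge T_k$.

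*Step 3: One successful trial suffices.* Condition on all trials, and suppose that trial $i=(k,j)$ is successful. Write

$$
\Lambda:=Z(\tilde{\mathbf f}_i,\mathbf y)=A+H,\qquad A=\tilde{\mathbf f}_i^H\mathbf h,\qquad H=\sum_{i'}c_{i'}\beta_{i'}B(\tilde{\mathbf f}_i,\tilde{\mathbf y}_{i'}).
$$

We claim that

$$
\Pr\{|\Lambda|\le x\}\le\frac{4x^2}{c_i^2T_k^2}\qquad(x>0). \tag{20}
$$

If $|B(\tilde{\mathbf f}_i,\tilde{\mathbf y}_i)|\ge T_k$, condition on all $\beta_{i'}$ with $i'\ne i$. Then $\Lambda$ is uniform on a disc of radius at least $c_iT_k$, which gives (20).

Otherwise $|A|\ge T_k$, and we may assume $x\le|A|/2$. If $H\equiv0$, the probability is zero. If not, $H$ is a sum of independent variables that are uniform on centered discs. Its density is rotation invariant, and it is log-concave because convolution preserves log-concavity [22]. It is therefore radially nonincreasing, so its value at $\zeta$ is at most $1/(\pi|\zeta|^2)$. Integrating over the disc of radius $x$ about $-A$ gives at most $4x^2/|A|^2$. This proves (20).

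Next, $Z(\mathbf f',\mathbf y)=\sum_{i'}c_{i'}\alpha_{i'}Z(\tilde{\mathbf f}_{i'},\mathbf y)$. Given everything except $\alpha_i$, this is uniform on a disc of radius $c_i|\Lambda|$. Put

$$
Y=\frac{4|\Lambda|^2}{c_i^2T_k^2},\qquad\rho=\frac{4t^2S}{c_i^4T_k^2}=2^{70}\,16^jt^2.
$$

The level $k$ cancels in $\rho$, which is why the final bound does not depend on $L$. By (20), $\Pr\{Y\le x\}\le x$ for all $x>0$. Using $\rho\ge t^2$, we obtain

$$
\begin{aligned}
\Pr\{|Z(\mathbf f',\mathbf y)|\le t\sqrt S\}&\le\mathbb E\min\{1,\rho/Y\}\\
&\le\int_0^1\min\{1,\rho/x\}\,dx\le\rho\Big(1+2\ln\frac1t\Big).
\end{aligned}
$$

*Step 4: Averaging over the trials.* At the good level, the first success occurs at index $j$ with probability at most $64^{1-j}$. There is no success with probability at most $64^{-J}\le t^6$. The unconditional probability is thus at most

$$
t^6+2^{70}t^2\Big(1+2\ln\frac1t\Big)\sum_{j\ge1}64^{1-j}16^j\le Ct^2\ln\frac1t.\qquad∎
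$$

## Appendix E: Proof of Lemma 3

For $b=1$, the bound is trivial because $C_1\ge2$. Let $b\ge2$ and condition on $(\mathbf f,\mathbf y)$. Then $Z_m(\mathbf f,\cdot)$ is an affine function $\ell(\boldsymbol\theta)=a_0+\sum_{l\ge1}a_l\theta_l$. We first show that, if $A=|\ell(\mathbf y)|>0$, then

$$
\Pr\{|\ell(\boldsymbol\theta)|\le\rho\}\le C\big(\rho/A+2^{-b}\big)\qquad(\rho>0). \tag{21}
$$

After a rotation and a reordering, assume that $\ell(\mathbf y)=A$ and $a:=|a_1|=\max_{l\ge1}|a_l|$. The case $a=0$ is immediate. Let

$$
Y=\sum_{l\ge2}\operatorname{Re}\big(a_l(\theta_l-y_l)\big),\qquad r=\rho+2a.
$$

The summands of $Y$ are independent, centered, and bounded by $2a$. The event in (21) implies $|A+Y|\le r$. We claim that

$$
\Pr\{|A+Y|\le r\}\le Cr/A. \tag{22}
$$

We may assume $r\le A/2$ and $s^2=\operatorname{Var}Y>0$, since (22) is otherwise immediate. The interval $[-A-r,-A+r]$ then lies in $\{|x|\ge A/2\}$. The density of $\mathcal N(0,s^2)$ at $x$ is at most $1/|x|$, so the Gaussian probability of the interval is at most $4r/A$. The third absolute moments of the summands add up to at most $2as^2$. By Fact 3, the error at each endpoint is at most $Ca/A$. This proves (22).

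Given $\theta_2,\dots,\theta_L$, the event in (21) confines $\theta_1$ to a disc of radius $\rho/a$. Such a disc meets the unit circle in an arc of length at most $2\pi\rho/a$. Since the density (13) is at most $2$, this has probability at most $2(\rho/a+2^{-b})$. Hence

$$
\Pr\{|\ell(\boldsymbol\theta)|\le\rho\}\le\min\Big\{1,\frac{C(\rho+2a)}A\Big\}\cdot\min\Big\{1,\ 2\Big(\frac\rho a+2^{-b}\Big)\Big\}.
$$

If $a\le\rho$, the first factor gives (21). If $a>\rho$, the product is at most $6C\rho/A+2^{1-b}$, which again gives (21).

Finally, let $X=|Z_m(\mathbf f,\mathbf y)|/\sqrt{S_m}$. Apply (21) with $\rho=t\sqrt{S_m}$ and average over $(\mathbf f,\mathbf y)$. The probability in the lemma is at most

$$
\Pr\{X\le t\}+Ct\,\mathbb E\big[X^{-1}\mathbf 1_{\{X>t\}}\big]+C2^{-b}.
$$

By Lemma 2, the first term is at most $Ct$, and

$$
\mathbb E\big[X^{-1}\mathbf 1_{\{X>t\}}\big]\le\int_t^\infty\frac{\Pr\{X\le x\}}{x^2}\,dx\le C\int_0^{1/2}\ln\frac1x\,dx+2.
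$$

The right side is an absolute constant, which completes the proof. ∎
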